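\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{The Price in Worst-Case Delay of Fast Initial Response to Small Normal Mean Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far the CUSUM tests with observation-adjusted control limits of Tang and Han (2023) can be improved, for independent normal observations with unit variance. Their limiting test combines the CUSUM test with a test $T^*(0)$ that detects a small mean shift $v$, present from the start, in about $1/(\sqrt2v)$ observations. We consider all tests that have in-control average run length (ARL) at least $\gamma$ and are as fast as $T^*(0)$ for every positive initial shift $v\geq v_*$. As $\gamma\to\infty$ and $v_*\to0$, their least Lorden delay at a fixed reference shift $\delta$ exceeds that of the CUSUM test by
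\[
\frac{2}{\delta^2}\log\frac{4\gamma(b-1)^2}{b^3}+o(1),\qquad b=\max\{3,\sqrt2\,\gamma v_*\}.
\]
For $v_*=0$ the worst-case delay must therefore double, and the test of Tang and Han misses the optimum by $2\delta^{-2}\log(27/16)+o(1)$. The formula holds for Pollak's delay up to an additive constant. We also give a lower bound for the out-of-control ARL at every positive shift, and prove that the CUSUM test with a head start exactly minimizes the ARL at the reference shift, given its in-control ARL and the Lorden delay of the underlying CUSUM test.
\end{abstract}

\renewcommand{\thefootnote}{\fnsymbol{footnote}}
\footnotetext{\emph{MSC 2020 subject classification}. Primary 62L10; Secondary 62L15}
\emph{Keywords}: CUSUM-OAL test, fast initial response, lower bound, change detection.

\section{INTRODUCTION}

A control chart with a given false alarm rate can be judged by its delay when the change is present from the start, or by its delay when the change comes at the least favorable time. The first criterion is common in quality control. The second underlies the minimax theory of Lorden (1971), Pollak (1985), Moustakides (1986) and Ritov (1990); see also Siegmund (1985) and Tartakovsky \emph{et al}. (2015). This paper studies how much of the second must be given up to improve the first.

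Let $X_1,X_2,\ldots$ be independent, $N(0,1)$ before the change-point $\tau$ and $N(v,1)$ from $\tau$ on. A test is a stopping time $T\geq1$ of $\F_n=\sigma(X_1,\ldots,X_n)$. Write $\E_{v,k}$ for expectation when $\tau=k$, write $\PP_v,\E_v$ when $\tau=1$, and put $\ARL_v(T)=\E_vT$. Fix a reference shift $\delta>0$, and let $I=\delta^2/2$, $Z_i=\delta X_i-I$ and $S_n=X_1+\cdots+X_n$. The CUSUM test of Page (1954) is
\begin{equation}
T_C(c)=\min\Big\{n\geq1:\ \max_{1\leq k\leq n}\sum_{i=k}^nZ_i\geq c\Big\},\qquad c>0.
\end{equation}
The worst-case delays of Lorden and Pollak are
\[
J(T)=\sup_{k\geq1}\operatorname{ess\,sup}\E_{\delta,k}[(T-k+1)^+|\F_{k-1}],\qquad
D(T)=\sup_{k}\E_{\delta,k}(T-k+1|T\geq k),
\]
the last supremum being over $k$ with $\PP_0(T\geq k)>0$. Clearly $D\leq J$. For large $\gamma$, the least value $J^*(\gamma)$ of $J$ subject to $\ARL_0\geq\gamma$ is attained by a CUSUM test, and $J^*(\gamma)=I^{-1}\log\gamma+O(1)$.

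Tang and Han (2023) let the control limit in (1) decrease with the sample mean. They describe a family of these CUSUM-OAL tests as a bridge from $T_C(c)$ to the limiting test
\begin{equation}
T_C(c)\wedge T^*(0),\qquad\text{where}\quad T^*(0)=\min\{n\geq1:S_n\geq0\}.\label{TH}
\end{equation}
The gain at $\tau=1$ is large. In their Table 1, with $\delta=1$ and $\ARL_0\approx1000$, the ARL at the shift $0.1$ falls from $439$ to $7.5$. In general,
\begin{equation}
a(v):=\ARL_v(T^*(0))\sim\frac1{\sqrt2\,v}\qquad(v\downarrow0).\label{av}
\end{equation}
The same table also shows a cost. The constant $c$ rises from $5.07$ to $11.93$, which more than doubles $J$, and the in-control standard deviation rises from about $1000$ to about $31000$. Could another test have the same speed without this cost?

We show that it could not. As $\gamma\to\infty$, every test with $\ARL_0\geq\gamma$ and $\ARL_v\leq a(v)$ for all $v>0$ has at least twice the minimax delay, to first order. We find the least possible Lorden delay up to $o(1)$, and construct tests that attain it. We do the same when the speed is required only for shifts above a small level $v_*$. In that case the test (\ref{TH}) can be improved by an unbounded amount if $\gamma v_*\to\infty$.

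The closest earlier work concerns head starts. Lucas and Crosier (1982) proposed starting the CUSUM statistic at a positive value and studied the effect numerically. Moustakides \emph{et al}. (2011), Tartakovsky \emph{et al}. (2012) and Polunchenko (2016) designed head starts for the Shiryaev--Roberts test so that it is nearly minimax. Ramdas (2026a, Example 6.1) computed the trade-off between initial and Lorden delay for a particular Shewhart-type chart. Fris\'en (2003), Mei (2008) and Ramdas (2026b) showed in different ways that ARL criteria alone can reward undesirable tests. Farrell (1964) proved that a test with $\PP_0(T=\infty)>0$ needs at least order $v^{-2}\log\log(1/v)$ observations along a sequence $v\to0$. His bound does not apply here, since a test with finite $J$ stops almost surely. We know of no earlier sharp lower bound, valid for all tests, that links the in-control ARL, the initial ARL and Lorden's delay.

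Section 2 solves the problem exactly at the reference shift. Section 3 treats small shifts and contains the main result, Theorem 3. Section 4 compares the formulas with the simulations of Tang and Han, and Section 5 concludes. All proofs are in the Appendix.

\section{AN EXACT LOWER BOUND AND THE OPTIMALITY OF THE HEAD START}

All the optimal tests in this paper belong to one family,
\begin{equation}
T(c,y,r)=T_C(c)\wedge\sigma(y,r),\qquad \sigma(y,r)=\min\{n\geq1:S_n\geq y+rn\}.\label{family}
\end{equation}
The test (\ref{TH}) is $T(c,0,0)$. Put
\[
\Gamma=\Gamma(c)=\ARL_0(T_C(c)),\qquad d=d(c)=\ARL_\delta(T_C(c))=J(T_C(c)).
\]
Stopping earlier cannot increase $J$, so $J(T(c,y,r))\leq d(c)$.

Let $A=e^c$ and $L_n=e^{Z_n}$. The CUSUM test with head start $s\geq0$ is
\[
T_H(s)=\min\{n\geq1:V_n^s\geq A\},\qquad V_0^s=s,\quad V_n^s=\max(V_{n-1}^s,1)L_n.
\]
Values $s\geq A$ are allowed. We have $T_H(s)=T_C(c)$ for $s\leq1$, and $T_H(s)=T(c,(c-\log s)/\delta,\delta/2)$ for $s>0$. Write $\ell_v(s)=\ARL_v(T_H(s))$ and $\nu=A\ell_\delta(A)/\ell_0(A)$.

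\medskip
\textbf{Theorem 1.} \textit{Let $c>0$ and $s\geq0$. Every test $T$ with $J(T)\leq d(c)$ satisfies
\begin{equation}
\ARL_0(T)-\ell_0(s)\leq\frac s\nu\,\big[\ARL_\delta(T)-\ell_\delta(s)\big].\label{exact}
\end{equation}
In particular, for $s>0$ the test $T_H(s)$ minimizes $\ARL_\delta$ among all tests with $J\leq d(c)$ and $\ARL_0\geq\ell_0(s)$.}

\medskip
\textbf{Remark 1.} For $s=0$, (\ref{exact}) says that $\ARL_0(T)\leq\Gamma(c)$. This is the theorem of Moustakides (1986), whose method we extend. As $s$ runs from $1$ to $\infty$, $\ell_0(s)$ decreases continuously from $\Gamma(c)$ to $1$, so every in-control ARL in $(1,\Gamma(c)]$ is covered. Hence no CUSUM-OAL test with $J\leq d(c)$ is faster at the reference shift than the head-start test with the same $\ARL_0$. The proof works for any two distinct, mutually absolutely continuous laws.

\section{ESTIMATION AND COMPARISON OF THE DELAYS FOR SMALL SHIFTS}

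We use the following classical facts (Tartakovsky \emph{et al}. 2015, Chapter 8; Pollak and Tartakovsky 2009). The functions $\Gamma$ and $d$ are continuous and increasing. As $c\to\infty$,
\begin{equation}
\Gamma(c)\sim C_1e^c,\qquad d(c)=c/I+C_2+o(1),\qquad \PP_0(T_C(c)>t\Gamma(c))\to e^{-t}\quad(t\geq0),\label{facts}
\end{equation}
where $C_1>0$ and $C_2$ depend only on $\delta$. Consequently, as $c,\gamma\to\infty$,
\begin{equation}
d(c)=J^*(\gamma)+I^{-1}\log[\Gamma(c)/\gamma]+o(1).\label{convert}
\end{equation}

The proof of Theorem 1 yields more than (\ref{exact}). It shows that a test with $J\leq d(c)$ must raise false alarms at rate at least $(1-o(1))/\Gamma$ after every history, when the rate is measured over about $c^3$ observations. Evidence for a small shift hardly changes in so short a time. The forced alarms therefore act on that evidence like an independent exponential clock. This leads to the function
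\[
F(v,\gamma,\Gamma)=\Gamma\Big[1-\Big(1-\frac\gamma\Gamma\Big)^{1/B(v^2\Gamma)}\Big],\qquad B(z)=\frac{(\sqrt z+\sqrt{z+8})^2}{8}.
\]
Here $B=B(z)$ is the root greater than $1$ of $(B-1)^2/B=z/2$.

\medskip
\textbf{Theorem 2.} \textit{Let $c\to\infty$ and $\Gamma=\Gamma(c)$.}

\textit{(i) Fix $\varepsilon\in(0,1)$. Uniformly over $v>0$, over $\Gamma^\varepsilon\leq\gamma\leq(1-\varepsilon)\Gamma$, and over tests $T$ with $J(T)\leq d(c)$ and $\ARL_0(T)\geq\gamma$,
\[
\ARL_v(T)\geq(1-o(1))F(v,\gamma,\Gamma).
\]}

\textit{(ii) If $\gamma/\Gamma\to p\in(0,1)$ and $v\downarrow0$, then for suitable $y=y(c)$ the test $T(c,y,v/2)$ meets both constraints and has $\ARL_v\sim F(v,\gamma,\Gamma)$.}

\medskip
\textbf{Remark 2.} Suppose that we accept a fixed extra delay $\Delta>0$, so that $J\leq J^*(\gamma)+\Delta$. By (\ref{convert}) and Theorem 2, when $v\to0$ and $v^2\gamma\to\infty$ the least $\ARL_v$ is asymptotic to $2v^{-2}\log[1/(1-e^{-I\Delta})]$. A bounded extra delay thus cannot buy the speed $1/v$ in (\ref{av}).

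\medskip
We now find the exact cost of that speed. For $v_*\geq0$ let
\[
\mathcal T(\gamma,v_*)=\{T:\ \ARL_0(T)\geq\gamma,\ \ \ARL_v(T)\leq a(v)\text{ for all positive }v\geq v_*\}.
\]
The test (\ref{TH}), with $c$ chosen to give $\ARL_0=\gamma$, lies in this class for every $v_*$.

\medskip
\textbf{Theorem 3.} \textit{Let $\gamma\to\infty$ and $v_*=v_*(\gamma)\to0$ at any rate, the value $v_*=0$ being allowed. Put $b=\max\{3,\sqrt2\,\gamma v_*\}$. Then
\begin{equation}
\inf_{T\in\mathcal T(\gamma,v_*)}J(T)=J^*(\gamma)+\frac1I\log\frac{4\gamma(b-1)^2}{b^3}+o(1).\label{main}
\end{equation}
The infimum is attained up to $o(1)$ by tests $T(c,y,r)$ with $y<0$ and $r\sim b/(2\sqrt2\,\gamma)$. The test (\ref{TH}) with $\ARL_0=\gamma$ has
\begin{equation}
J(T_C(c)\wedge T^*(0))=J^*(\gamma)+I^{-1}\log\gamma+o(1).\label{THdelay}
\end{equation}}

\textbf{Remark 3.} There are two regimes. If $\gamma v_*\leq3/\sqrt2$, the excess over $J^*(\gamma)$ in (\ref{main}) is $I^{-1}\log(16\gamma/27)+o(1)$. The minimax delay doubles, and the test (\ref{TH}) can be improved by exactly $I^{-1}\log(27/16)+o(1)$. The lower bound then comes from the single shift $3/(\sqrt2\gamma)$. If instead $\gamma v_*\to\infty$, the excess is $I^{-1}\log(2\sqrt2/v_*)+o(1)$, and the possible improvement tends to infinity.

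\medskip
Lorden's measure conditions on the worst history. The next theorem shows that the cost remains when we average over histories. It also shows that a large in-control variance is unavoidable.

\medskip
\textbf{Theorem 4.} \textit{Let $\gamma\geq18$, $0\leq v_*\leq1$ and $K=\min\{\gamma,1/v_*\}$, with $1/0=\infty$. Every $T\in\mathcal T(\gamma,v_*)$ satisfies
\[
I\,D(T)\geq\log\frac{\gamma K}{500}-\frac1{1-e^{-I/4}},\qquad \E_0T^2\geq\frac{\gamma^2K}{1000}.
\]
As $\gamma\to\infty$ and $v_*\to0$, there are tests in $\mathcal T(\gamma,v_*)$ with both $I\,D(T)\leq\log(\gamma K)+O(1)$ and $\E_0T^2=O(\gamma^2K)$.}

\medskip
For $v_*=0$ and $\ARL_0=\gamma$, the in-control standard deviation is therefore at least of order $\gamma^{3/2}$. For the CUSUM test it is of order $\gamma$.

\section{NUMERICAL ILLUSTRATION}

\textbf{Example 1.} Take $\delta=1$. The approximations in Siegmund (1985, Chapter II) are $\Gamma(c)\approx2(e^{c'}-c'-1)$ and $d(c)\approx2(e^{-c'}+c'-1)$, where $c'=c+1.166$. The proof of (\ref{THdelay}) shows that the test (\ref{TH}) has $\ARL_0\sim\sqrt{\Gamma(c)}$. At the limits $c=10.4889$ and $c=11.9271$ used by Tang and Han, this gives $480$ and $985$. Their simulated values are $499.58$ and $1001.13$.

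Table 1 evaluates (\ref{main}) and (\ref{THdelay}) for $\gamma=1000$, using their simulated value $J^*(1000)\approx10.5$. The entries are the asymptotic formulas with the $o(1)$ terms dropped, and are not new simulations. The first entry, $24.3$, may be compared with $d(11.9271)\approx24.2$.

\begin{center}
\begin{tabular}{l|c|c|c}
\multicolumn{4}{l}{\textbf{Table 1}. Approximate Lorden delays for $\delta=1$ and $\ARL_0=1000$.}\\[5pt]
\hline
\textbf{Tests}&\textbf{Shifts with} $\ARL_v\leq a(v)$ \textbf{required}&$J-J^*$&$J$\\
\hline
$T_C(c)\wedge T^*(0)$&all $v>0$&13.8&24.3\\
Optimal&all $v>0$&12.8&23.3\\
Optimal&$v\geq0.01$&11.0&21.5\\
Optimal&$v\geq0.1$&6.7&17.2\\
$T_C(c)$&none&0&10.5\\
\hline
\end{tabular}
\end{center}

\section{CONCLUSION}

For a normal mean shift we have obtained three results.

(1) At the reference shift, the head start gives the exactly optimal trade-off between in-control ARL, initial ARL and Lorden's delay.

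(2) Matching $T^*(0)$ at all positive shifts doubles the worst-case delay as $\gamma\to\infty$, under both Lorden's and Pollak's measures. It also forces a large in-control variance.

(3) The least Lorden delay is given up to $o(1)$ by (\ref{main}). It is reached by replacing the boundary $S_n\geq0$ in (\ref{TH}) with a line of negative intercept and small positive slope.

The exact additive constant under Pollak's measure is not determined here.

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35, 36--72.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

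Fris\'en, M. (2003). Statistical surveillance. Optimality and methods. \emph{Int. Statist. Rev.} 71, 403--434.

Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897--1908.

Lucas, J. M. and Crosier, R. B. (1982). Fast initial response for CUSUM quality-control schemes: give your CUSUM a head start. \emph{Technometrics} 24, 199--205.

Mei, Y. (2008). Is average run length to false alarm always an informative criterion? \emph{Sequential Anal.} 27, 354--376.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.} 14, 1379--1387.

Moustakides, G. V., Polunchenko, A. S. and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures. \emph{Statist. Sinica} 21, 571--596.

Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.

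Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 206--227.

Pollak, M. and Tartakovsky, A. G. (2009). Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection. \emph{Theory Probab. Appl.} 53, 430--442.

Polunchenko, A. S. (2016). Optimal design of the Shiryaev--Roberts chart: give your Shiryaev--Roberts a headstart. arXiv:1607.00959.

Ramdas, A. (2026a). Universality of e-detectors for ARL control. arXiv:2608.12660.

Ramdas, A. (2026b). Why ARL control (alone) can be meaningless in sequential change detection, and a fix. arXiv:2612.19498.

Ritov, Y. (1990). Decision theoretic optimality of the CUSUM procedure. \emph{Ann. Statist.} 18, 1464--1469.

Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.

Tang, F. and Han, D. (2023). An CUSUM test with observation-adjusted control limits in change detection. arXiv:2303.04628.

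Tartakovsky, A., Nikiforov, I. and Basseville, M. (2015). \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press.

Tartakovsky, A. G., Pollak, M. and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the generalized Shiryaev--Roberts changepoint detection procedures. \emph{Theory Probab. Appl.} 56, 457--484.
\par}

\newpage
\noindent\textbf{Appendix: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\bigskip
Sums over $n<T$ start at $n=0$. Put $\Lambda_{k,n}=L_{k+1}\cdots L_n$, with $\Lambda_{n,n}=1$.

\bigskip
\textbf{Proof of Theorem 1.} Let $f(x)=\max(x,1)-d\,(1-x)^+$, an increasing function of $x\geq0$. By induction,
\[
\max(V^s_n,1)=s\Lambda_{0,n}+\sum_{k=0}^n(1-V^s_k)^+\Lambda_{k,n}.
\]
Summing over $n<T$ and changing measure gives
\[
\E_0\sum_{n<T}\max(V^s_n,1)=s\E_\delta T+\sum_{k\geq0}\E_0\Big\{(1-V^s_k)^+\,\E_{\delta,k+1}[(T-k)^+|\F_k]\Big\}.
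\]
The inner expectation vanishes on $\{T\leq k\}$, and it is at most $d$ if $J(T)\leq d$. For $T=T_H(s)$ it equals $d$ on $\{T>k,V_k^s<1\}$. Hence, if $J(T)\leq d$ and $\E_0T<\infty$,
\begin{equation}
\E_0\sum_{n<T}f(V_n^s)\leq s\E_\delta T,\qquad\text{with equality for }T=T_H(s).\label{a1}
\end{equation}

Define
\[
H(s)=s\ell_\delta(s)-\nu\ell_0(s)=\E_0\sum_{n<T_H(s)}[f(V_n^s)-\nu].
\]
Then $H(A)=0$ and $H$ is bounded on $[0,A]$. If $s\leq s'$, then $V_n^s\leq V_n^{s'}$ for all $n$, so $\theta:=T_H(s')\leq T_H(s)$. The strong Markov property and the monotonicity of $f$ give
\begin{equation}
H(s)\leq H(s')+\E_0[H(V^s_\theta);\ \theta<T_H(s)],\label{a2}
\end{equation}
and $V^s_\theta<A$ on the event shown. First take $s<A=s'$ and iterate (\ref{a2}) $j$ times. Each round uses at least one observation, so
\[
H(s)\leq\sup_{[0,A]}|H|\cdot\PP_0(T_H(s)>j)\to0.
\]
Thus $H\leq0$ on $[0,A]$. Next take $s=A\leq s'$ in (\ref{a2}) to get $H\geq0$ on $[A,\infty)$.

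Let $U(x)=-H(x)/\nu$ for $x<A$ and $U(x)=0$ for $x\geq A$. Then $U\geq0$. Conditioning on the first observation shows that, for every $x\geq0$,
\[
1-f(x)/\nu+\E_0U(V_1^x)=-H(x)/\nu\leq U(x).
\]
So $U(V^s_n)+\sum_{j<n}[1-f(V^s_j)/\nu]$, $n\geq1$, is a $\PP_0$-supermartingale whose mean at $n=1$ is $-H(s)/\nu$. By optional stopping and (\ref{a1}), every bounded test with $J(T)\leq d$ satisfies
\begin{equation}
\E_0T+\E_0U(V^s_T)\leq\ell_0(s)+\frac s\nu[\E_\delta T-\ell_\delta(s)].\label{a3}
\end{equation}
Apply this to $T\wedge N$, drop the term in $U$, and let $N\to\infty$. This proves (\ref{exact}). \hfill$\square$

\bigskip
Theorems 2 and 3 need three lemmas. For large $c$ put
\[
m=\lceil c^3\rceil,\qquad\omega=\frac3c,\qquad \kappa=\frac{m-\Gamma A^{-1}(1+d)(1+c)}{m(\Gamma+m)}.
\]
By (\ref{facts}), $\kappa\Gamma\to1$.

\medskip
\textbf{Lemma 1.} \textit{If $J(T)\leq d(c)$, then for every $n\geq0$, almost surely on $\{T>n\}$,
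\[
\E_0(T-n|\F_n)\leq\Gamma,\qquad \PP_0(T\leq n+m|\F_n)\geq\kappa m.
\]}

\textbf{Proof.} For almost every history with $T>n$, the residual time $T-n$ is a test based on $X_{n+1},X_{n+2},\ldots$ with Lorden delay at most $d$. So we may take $n=0$. The first claim is (\ref{exact}) with $s=0$.

For the second, let $x<A$. Since $V_j^x=\max(x\Lambda_{0,j},V_j^0)$, the event $T_H(x)<T_H(0)$ requires $\sup_jx\Lambda_{0,j}\geq A$. By the martingale maximal inequality, this has $\PP_0$-probability at most $x/A$. On that event the conditional mean of $T_H(0)-T_H(x)$ is at most $\Gamma$. Hence $\ell_0(x)\geq\Gamma(1-x/A)$. Also $\ell_\delta(x)\leq d$ and $\nu\geq A/\Gamma$. Therefore
\[
U(x)\geq\Gamma-\Gamma A^{-1}(1+d)\min(x,A).
\]
This also holds for $x\geq A$, where the right side is negative.

By time reversal, $V_m^0$ has the law of $\max_{1\leq j\leq m}\Lambda_{0,j}$. So $\PP_0(V^0_m\geq x)\leq1/x$ and $\E_0\min(V_m^0,A)\leq1+c$. Let $\pi=\PP_0(T\leq m)$. Applying (\ref{a3}) with $s=0$ to $T\wedge m$, and keeping only the event $\{T>m\}$ on the left, gives
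\[
(m+\Gamma)(1-\pi)-\Gamma A^{-1}(1+d)(1+c)\leq\Gamma.
\]
This is $\pi\geq\kappa m$. \hfill$\square$

\medskip
Under $\PP_v$ we may write $S_n=W_n+vn$, where $(W_t)_{t\geq0}$ is a standard Brownian motion on an enlarged space.

\medskip
\textbf{Lemma 2.} \textit{Suppose that $\PP_v(T\leq n+m|\F_n)\geq\kappa m$ on $\{T>n\}$ for all $n$. Let $G_t=g(a_1W_t+a_2t)$, where $g:\mathbb R\to[0,1]$ is 1-Lipschitz and $|a_1|,|a_2|\leq c^{-4}$. If $c$ exceeds a constant depending only on $\delta$, then both $\kappa\E_v\int_0^TG_t\,dt$ and $\kappa\E_v\sum_{n<T}G_n$ are at most
\[
\E_vG_T+4\omega\kappa(\E_vT+m).
\]}

\textbf{Proof.} The hypothesis implies $\E_vT<\infty$. If $|G_t-G_n|>\omega$ for some $t\in[n,n+m]$, then $|W_t-W_n|>c^3$. Given $\F_n$, this has probability at most $4e^{-c^3/4}$, which is at most $\omega\kappa m$ for large $c$. So on $\{T>n\}$, using $\kappa m\leq1$,
\begin{align*}
\kappa\E_v\Big[\int_n^{T\wedge(n+m)}G_t\,dt\,\Big|\F_n\Big]&\leq\kappa m(G_n+2\omega),\\
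\E_v[G_T\mathbf 1\{T\leq n+m\}|\F_n]&\geq(G_n-\omega)^+(1-\omega)\kappa m\geq\kappa m(G_n-2\omega).
\end{align*}
Sum over $n=0,m,2m,\ldots$ and use $m\sum_{j\geq0}\PP_v(T>jm)\leq\E_vT+m$. The same argument applies with the sum in place of the integral. \hfill$\square$

\medskip
We next record some facts about $\sigma=\sigma(y,r)$. Let $u=v-r$ and $Y_n=S_n-rn=W_n+un$. On $\{\sigma<\infty\}$ let $R=Y_\sigma-y$ be the overshoot. Given $\F_{n-1}$ and $\sigma=n$, it has the law of $\xi-t$ given $\xi\geq t$, where $\xi\sim N(0,1)$ and
\begin{equation}
t=y-Y_{n-1}-u\geq\min(y,0)-u.\label{a4}
\end{equation}
This law decreases stochastically in $t$, because the normal hazard rate increases. Hence $\E_v(e^{2R};\sigma<\infty)$ is bounded when $|u|\leq1$ and $y$ is bounded below. Almost surely $W$ does not equal a given level at any positive integer time. So when $u\to0$ and $y$ tends to a finite limit, $\sigma$ and $R$ converge almost surely to their values for the driftless walk at the limiting level. The means of $R$ converge as well, by uniform integrability.

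Put $h(y)=\E_0S_{\sigma(y,0)}$. It follows that $h$ is continuous and that $h(y)=y+O(1)$ as $y\to\infty$. Since $\E_0X_1=0$ and $\E|\xi|<1$,
\[
0<h(y)=\E_0[S_{\sigma(y,0)}-X_1;X_1<y]\leq\E_0[y-X_1+1;X_1<y].
\]
So $h(y)\to0$ as $y\to-\infty$. The mean ladder height of a random walk with continuous symmetric steps of variance one is $1/\sqrt2$ (Feller 1971, Section XVIII.5). Thus $h(0)=1/\sqrt2$, and Wald's identity gives (\ref{av}).

Finally, suppose that $u\to0$, $\lambda\downarrow0$ and $q\to1$ with $q\leq1$, and that $y$ is fixed or tends to $+\infty$. Then
\begin{equation}
1-e^{-\lambda y}+\E_v[q^\sigma(e^{\lambda R}-1);\sigma<\infty]\sim1-e^{-\lambda h(y)}.\label{a5}
\end{equation}
For fixed $y$, both sides are $\lambda(h(y)+o(1))$ by uniform integrability. For $y\to\infty$, the expectation is $O(\lambda)=o(1-e^{-\lambda y})$, and $h(y)\sim y$.

\medskip
\textbf{Lemma 3.} \textit{Let $c\to\infty$, and let $r\geq0$ and $v\geq0$ tend to $0$. Let $y$ be fixed, or let $y\to\infty$ with $y=O(\sqrt\Gamma)$. Define $\lambda_v>0$ by
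\begin{equation}
\lambda_v(v-r)+\lambda_v^2/2=1/\Gamma.\label{a6}
\end{equation}
Then $T=T(c,y,r)$ satisfies}

\textit{(a) $\E_0T\geq(1-o(1))\,\Gamma(1-e^{-\lambda_0h(y)})$;}

\textit{(b) $\E_vT\leq(1+o(1))\,\Gamma(1-e^{-\lambda_vh(y)})$, provided $(v-r)\sqrt\Gamma$ is bounded below.}

\medskip
\textbf{Proof.} (a) Let $q=e^{-1/\Gamma}$. Under $\PP_0$, $q^ne^{\lambda_0Y_n}$ is the likelihood ratio of a law under which $Y$ has drift $\lambda_0-r>0$, and so $\sigma<\infty$ under that law. Hence $\E_0[q^\sigma e^{\lambda_0R};\sigma<\infty]=e^{-\lambda_0y}$. By (\ref{a5}), with $q^\infty=0$,
\[
\Sigma:=\sum_{n\geq0}q^n\PP_0(\sigma>n)=\frac{1-\E_0q^\sigma}{1-q}\sim\Gamma(1-e^{-\lambda_0h(y)}).
\]
The events $\{T_C(c)>n\}$ and $\{\sigma>n\}$ are decreasing in the independent variables $X_i$, so they are nonnegatively correlated (Esary \emph{et al}. 1967). Fix $M>0$ and let $N=\lceil M\Gamma\rceil$. By (\ref{facts}), $\PP_0(T_C(c)>n)\sim q^n$ uniformly in $n<N$. Therefore
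\[
\E_0T\geq(1-o(1))\sum_{n<N}q^n\PP_0(\sigma>n)\geq(1-o(1))(1-e^{-M})\Sigma.
\]
The last step holds because $\PP_0(\sigma>n)$ decreases in $n$, so that the terms of $\Sigma$ with $n\geq N$ sum to at most $q^N\Sigma$. Let $M\to\infty$.

(b) By passing to subsequences, we may assume that $u\sqrt\Gamma$ tends to $+\infty$ or stays bounded. In the first case $\lambda_v\sim1/(u\Gamma)$ and $\lambda_vh(y)\to0$. Wald's identity gives $\E_vT\leq\E_v\sigma\sim h(y)/u$, as required.

In the second case $\lambda_v$ has exact order $\Gamma^{-1/2}$. Let $\lambda>0$ solve $\lambda u+\lambda^2/2=\log(1+\kappa)$, so that $\lambda\sim\lambda_v$. Since $v\geq0$, monotonicity of the CUSUM statistic and Lemma 1 give
\[
\PP_v(T\leq n+m|\F_n)\geq\PP_0(T_C(c)\leq m)\geq\kappa m.
\]
The process $M_n=1-e^{\lambda(Y_n-y)}$ has conditional mean increment $-\kappa(1-M_n)$ and is bounded for $n<T$. Optional stopping gives
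\[
\kappa\E_vT=M_0-\E_vM_T+\kappa\E_v\sum_{n<T}M_n\leq M_0+\E_vM_T^-+\Big[\kappa\E_v\sum_{n<T}M_n^+-\E_vM_T^+\Big].
\]
The function $x\mapsto(1-e^x)^+$ is 1-Lipschitz, so Lemma 2 bounds the bracket by $4\omega\kappa(\E_vT+m)$. Moreover $M_T>0$ unless $T=\sigma$, so $M_T^-\leq(e^{\lambda R}-1)\mathbf 1\{\sigma<\infty\}$. By (\ref{a5}) with $q=1$,
\[
(1-4\omega)\kappa\E_vT\leq(1+o(1))(1-e^{-\lambda_vh(y)})+4\omega\kappa m.
\]
The last term is $o(\Gamma^{-1/2})$, hence negligible, and $\kappa\Gamma\to1$. \hfill$\square$

\bigskip
\textbf{Proof of Theorem 2.} (i) Put $p=\gamma/\Gamma$ and $l=-\log(1-p)$, so that $F=\Gamma(1-e^{-l/B(v^2\Gamma)})$. Because $p\leq1-\varepsilon$, replacing $p$ by $(1+o(1))p$ changes $l$ by a factor $1+o(1)$. Changing $l/B$ by such a factor does the same to $F$. Both statements hold uniformly.

First let $v\leq c^{-4}$. Let $\alpha>1$ solve $v^2\alpha(\alpha-1)/2=\kappa$, and put $\beta=\alpha/(\alpha-1)$. Then $\beta=B(v^2/\kappa)\sim B(v^2\Gamma)$, uniformly in $v$. We use the usual smooth-fit solution of a discounted stopping problem for geometric Brownian motion,
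\[
\psi(z)=1-\beta z+(\beta-1)z^\alpha\quad(0<z\leq1),\qquad\psi(z)=0\quad(z\geq1).
\]
This function is continuously differentiable and decreases from $1$ to $0$. For $z\leq1$,
\[
|z\psi'(z)|=\beta(z-z^\alpha)\leq\alpha^{-1/(\alpha-1)}\leq1,
\]
so $\psi$ is 1-Lipschitz in $\log z$. For $z\neq1$,
\[
\tfrac12v^2z^2\psi''(z)\leq\kappa[\psi(z)-1+\beta z],
\]
with equality for $z<1$. Let $z_t=z\exp(vW_t-v^2t/2)$ under $\PP_0$. Then $\E_0\int_0^Tz_t\,dt=z\E_vT$, and $\E_0T\leq\Gamma$ by Lemma 1. In It\^o's formula for $\psi(z_t)$ the stochastic integrand is bounded, so
\[
\E_0\psi(z_T)\leq\psi(z)+\kappa\E_0\int_0^T\psi(z_t)\,dt-\kappa\E_0T+\kappa\beta z\E_vT.
\]
By Lemmas 1 and 2, the integral term is at most $\E_0\psi(z_T)+4\omega\kappa(\E_0T+m)$. Hence
\[
p':=(1-4\omega)\kappa\gamma-4\omega\kappa m\leq\psi(z)+\kappa\beta z\E_vT.
\]
Here $p'\sim p$, since $\gamma\geq\Gamma^\varepsilon$. Choose $z=(1-p')^{1/\alpha}$. Then $p'-\psi(z)=\beta z-\beta(1-p')$, and so
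\[
\kappa\E_vT\geq1-(1-p')^{1/\beta}.
\]
This proves (i) for $v\leq c^{-4}$.

Now let $v>c^{-4}$. Since $B(z)\geq z/2$, we have $F\leq2l/v^2$. So we may assume $\E_vT\leq2l/v^2$. Let $N=\lceil c^9\rceil$. Markov's inequality and Lemma 1 give
\[
\PP_v(T>N)\leq2l/c,\qquad\PP_0(T>N)\geq(\gamma-N)/\Gamma=(1-o(1))p.
\]
The Kullback--Leibler information of $\PP_v$ relative to $\PP_0$ on $\F_{T\wedge N}$ is $v^2\E_v(T\wedge N)/2$. By Jensen's inequality it is at least $\E_v\zeta-\log\E_0e^\zeta$ for every bounded $\F_{T\wedge N}$-measurable $\zeta$. Taking $\zeta=-\sqrt c\,\mathbf 1\{T>N\}$ gives
\[
\tfrac12v^2\E_vT\geq-2l/\sqrt c-\log\big[1-(1-e^{-\sqrt c})\PP_0(T>N)\big]\geq(1-o(1))\,l.
\]
This completes (i).

(ii) Take $r=v/2$. By (\ref{a6}),
\[
\lambda_0=\sqrt{v^2/4+2/\Gamma}+v/2,\qquad\lambda_v=\lambda_0-v,\qquad\lambda_0/\lambda_v=B(v^2\Gamma).
\]
Fix $\eta>0$ and put $y=(1+\eta)l/\lambda_0$. Then $y\to\infty$, $y=O(\sqrt\Gamma)$ and $h(y)\sim y$. Lemma 3 gives $\E_0T\geq\gamma$ for large $c$, and $\E_vT\leq(1+\eta+o(1))F$. Let $\eta\to0$ slowly enough and use (i). \hfill$\square$

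\bigskip
\textbf{Proof of Theorem 3.} Put
\[
w=\frac b{\sqrt2\,\gamma}=\max\Big\{\frac3{\sqrt2\,\gamma},v_*\Big\},\qquad\Gamma_*=\frac{4\gamma^2(b-1)^2}{b^3}.
\]
Then $w\to0$, $w^2\Gamma_*/2=(b-1)^2/b$, $\Gamma_*\leq\gamma^2$ and $\Gamma_*/\gamma\to\infty$. Fix $\eta\in(0,1)$.

We first prove the lower bound. Choose $c$ with $\Gamma(c)=(1-\eta)\Gamma_*$. Suppose that, along a sequence $\gamma\to\infty$, some $T\in\mathcal T(\gamma,v_*)$ has $J(T)\leq d(c)$. Theorem 2(i) applies with $\varepsilon=1/2$. Write $B=B(w^2\Gamma)$. Bernoulli's inequality gives $F(w,\gamma,\Gamma)\geq\gamma/B$, so by (\ref{av})
\[
(1-o(1))\gamma/B\leq\E_wT\leq a(w)\sim\gamma/b.
\]
Thus $B\geq(1-o(1))b$. As $b\geq3$, this implies $(B-1)^2/B\geq(1-o(1))(b-1)^2/b$. But
\[
(B-1)^2/B=w^2\Gamma/2=(1-\eta)(b-1)^2/b,
\]
a contradiction. So the infimum in (\ref{main}) is at least $d(c)$ for large $\gamma$. Apply (\ref{convert}) and let $\eta\to0$.

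We next prove the upper bound. It suffices to treat subsequences along which $(b-1)/b\to t\in[2/3,1]$. Choose $c$, $r$ and a fixed $y<0$ so that
\[
\Gamma(c)=(1+\eta)^2\Gamma_*,\qquad r=\frac w{2(1+\eta)},\qquad h(y)=\frac1{2\sqrt2\,t\sqrt{1+\eta}}.
\]
Such a $y$ exists because the required value lies in $(0,h(0))$. We claim that $T=T(c,y,r)$ belongs to $\mathcal T(\gamma,v_*)$ for large $\gamma$. Since $J(T)\leq d(c)$, the claim and (\ref{convert}) give the upper bound on letting $\eta\to0$.

We have $2r^2\Gamma=(b-1)^2/b$. Substitution in (\ref{a6}) shows that
\[
\lambda_0=\frac{2rb}{b-1},\qquad\lambda_{2r}=\frac{2r}{b-1}\leq r.
\]
In particular $\lambda_0\to0$ and $\Gamma\lambda_0=(b-1)/r=2\sqrt2(1+\eta)\gamma(b-1)/b$. Lemma 3(a) gives $\E_0T\geq(\sqrt{1+\eta}-o(1))\gamma$, so the in-control constraint holds for large $\gamma$.

For the other constraints, write (\ref{a6}) as
\[
v\Gamma\lambda_v=1+\Gamma(r\lambda_v-\lambda_v^2/2).
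\]
As a function of $\lambda_v$, the right side increases on $(0,r]$ and is largest at $r$. Also $\lambda_v$ decreases in $v$. If $b=3$, then $\lambda_{2r}=r$. If $b>3$, then $v\geq v_*=w$ implies $v\geq2r$, and so $\lambda_v\leq\lambda_{2r}\leq r$. In both cases
\begin{equation}
v\Gamma\lambda_v\leq2r\Gamma\lambda_{2r}=2(b-1)/b\qquad\text{for all }v\geq v_*.\label{a7}
\end{equation}
The same two cases show that $(v-r)\sqrt\Gamma\geq-\sqrt{2/3}$ for $v\geq v_*$.

Suppose that $\E_vT>a(v)$ for some positive $v=v(\gamma)\geq v_*$ along a subsequence. We may assume that $v$ converges in $[0,\infty]$. There are three cases.

If $v\to0$, then Lemma 3(b) and (\ref{a7}) give $\limsup v\E_vT\leq2t\,h(y)<1/\sqrt2$. This contradicts (\ref{av}).

If $v\to\bar v\in(0,\infty)$, note that for $y'\leq0$ the function $\E_u\sigma(y',0)=\sum_n\PP_u(\sigma(y',0)>n)$ is continuous in $u>0$. Indeed, each term is continuous, and for $n\geq1$ it is at most $\Phi(-u\sqrt n)$, where $\Phi$ is the standard normal distribution function. Since $y<0$,
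\[
\E_vT\leq\E_{v-r}\sigma(y,0)\to\E_{\bar v}\sigma(y,0)<\E_{\bar v}\sigma(0,0)=\lim a(v),
\]
again a contradiction.

If $v\to\infty$, then, because $y+r\to y<0$,
\[
\E_vT-1\leq\Phi(y+r-v)+\sum_{n\geq2}\Phi(-(v-r)\sqrt n)=o(\Phi(-v)).
\]
But $a(v)-1\geq\Phi(-v)$. This last contradiction proves the claim, and hence (\ref{main}).

Finally consider $T=T(c,0,0)$. Lemma 3 with $v=r=y=0$ gives
\[
\E_0T\sim\Gamma\sqrt{2/\Gamma}\,h(0)=\sqrt\Gamma.
\]
So $\E_0T=\gamma$ implies $\Gamma\sim\gamma^2$. If the change occurs at $k=2$ and $X_1=x<0$, the conditional delay is $\E_\delta[T_C(c)\wedge\sigma(-x,0)]$. This increases to $d(c)$ as $x\to-\infty$. Hence $J(T)=d(c)$, and (\ref{convert}) gives (\ref{THdelay}). \hfill$\square$

\bigskip
\textbf{Proof of Theorem 4.} Let $N=\lfloor\min\{\gamma/18,1/v_*\}^2\rfloor\geq1$ and $v=N^{-1/2}$. Then $v_*\leq v\leq1$ and $\sqrt N\geq K/26$. By Wald's identity and (\ref{a4}),
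\[
v\,a(v)\leq\E(\xi+1|\xi\geq-1)<2.
\]
Put $T'=T\wedge N$. Wald's second identity gives
\[
\E_0\sum_{n<T'}S_n^2\leq\sum_{n<N}\E_0S_{T'\wedge n}^2\leq N\E_0T'.
\]
So $S_n$ has mean at least $-\sqrt N$ under the probability measure $(\E_0T')^{-1}\E_0\sum_{n<T'}(\cdot)$. Jensen's inequality for this measure yields
\[
2\sqrt N\geq\E_vT'=\E_0\sum_{n<T'}e^{vS_n-nv^2/2}\geq e^{-3/2}\E_0T'.
\]
Hence $\E_0T'\leq9\sqrt N\leq\gamma/2$. It follows that $\E_0(T-N)^+\geq\gamma/2$ and $0<\PP_0(T>N)\leq9/\sqrt N$. Using the Cauchy--Schwarz inequality for the second bound, we get
\begin{equation}
\E_0(T-N|T>N)\geq\frac{\gamma\sqrt N}{18}\geq\frac{\gamma K}{500},\qquad\E_0T^2\geq\frac{\gamma^2\sqrt N}{36}\geq\frac{\gamma^2K}{1000}.\label{a8}
\end{equation}

To pass from (\ref{a8}) to $D=D(T)$, we prove an explicit form of the lower bound of Pollak (1985). Let $\widetilde\E$ denote $\E_0(\cdot|T>N)$. For an integer $M\geq1$ put $\theta=(T-N)\wedge M$ and $\mu=\widetilde\E\theta$. Consider the Shiryaev--Roberts statistic $Q_0=0$, $Q_n=(1+Q_{n-1})L_{N+n}$. Since $Q_n-n$ is a martingale, $\widetilde\E Q_\theta=\mu$. Since $1+Q_n=\sum_{j=0}^n\Lambda_{N+j,N+n}$, a change of measure gives
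\[
\widetilde\E\sum_{n<\theta}(1+Q_n)\leq\sum_{j<M}\frac{\E_{\delta,N+j+1}(T-N-j)^+}{\PP_0(T>N)}\leq D\mu.
\]
Let $\rho=\E_0\sqrt{L_1}=e^{-I/4}$. Given $Q_n=x$, the mean increment of $\sqrt{Q_n}$ is at most $\rho-(1-\rho)\sqrt x$. So $\widetilde\E\sum_{n<\theta}\sqrt{Q_n}\leq\rho\mu/(1-\rho)$. The mean increment of $Q_n\log Q_n$ is
\[
I(1+x)+(1+x)\log(1+x)-x\log x\leq I(1+x)+1+\sqrt x.
\]
Jensen's inequality and optional stopping now give
\[
\mu\log\mu\leq\widetilde\E(Q_\theta\log Q_\theta)\leq ID\mu+\frac\mu{1-\rho}.
\]
Divide by $\mu$, let $M\to\infty$ and use (\ref{a8}). This proves the bound on $D$.

For the last statement, take the tests constructed in the proof of Theorem 3. They have $\Gamma=O(\Gamma_*)=O(\gamma K)$. If $\E_0T>\gamma+1$, replace $T$ by $T\wedge n$, with $n$ the least integer for which $\E_0(T\wedge n)\geq\gamma$. The resulting test lies in $\mathcal T(\gamma,v_*)$ and has $\E_0T\leq\gamma+1$ and $D\leq J\leq d(c)\leq I^{-1}\log(\gamma K)+O(1)$. By Lemma 1,
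\[
\E_0T^2\leq2\sum_{n\geq0}\E_0(T-n)^+\leq2\Gamma\E_0T=O(\gamma^2K).
\]
This completes the proof. \hfill$\square$

\end{document}
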